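# One Angle per Round: A Short Proof of the LinUCT Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

LinUCT, the action-selection rule of MALinZero, treats the joint action of $n$ agents with $d$ actions each as an arm of a weighted linear bandit. The standard analysis of such rules combines two arguments: a Gaussian mixture in $nd$ dimensions for the confidence ellipsoid, and a truncated elliptical potential lemma for the regret. We derive both parts from one change of coordinates. In these coordinates, a round rotates fresh noise into a single coordinate of the estimation error, and the angle of rotation controls both the determinant and the regret. The only integral needed is one-dimensional. We obtain the $O(nd\sqrt{\mu T}\ln T)$ bound on realized regret with the original radius and confidence level. The finite-time inequality printed in the MALinZero paper is false as written: its radius must be squared, its weights must be predictable, and it needs side conditions. We prove the corrected inequality with the same constant and give counterexamples to the uncorrected one.

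## 1 Introduction

Tree search for $n$ cooperating agents faces $d^n$ joint actions at each node. Tang, Chen and Lan [1] address this in MALinZero by fitting an additive reward model with $nd$ parameters and exploring with an optimistic rule, LinUCT. Their Theorem 1 asserts that, with probability $1-\delta$, the realized regret satisfies

$$
\hat R_T\le\sqrt{8\mu T\beta_T\ln\frac{\det V_T}{\det(\lambda I)}}\le\sqrt{8\mu ndT\beta_T\ln\frac{nd\lambda+\mu nT}{nd\lambda}} .\tag{1}
$$

Here $V_T$ is a weighted design matrix, $\mu$ bounds the weights and $\beta_T$ is the confidence radius. Their Corollary 2 gives the rate $O(nd\sqrt{\mu T}\ln T)$.

Formula (1) adapts a textbook bound [2, Theorem 19.2] in which $\beta_T$ is the *squared* radius, reward gaps are at most one, and regret excludes the noise. Without these conventions (1) is false, so the statement to be proved is a corrected one.

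Our proof uses the fact that one round changes the design matrix in only one direction. After whitening, every quantity in the analysis obeys a scalar recursion governed by a single angle. This gives three results.

- **A shorter proof.** One diagonal-matrix computation and one scalar integral replace the multivariate mixture and the separate potential lemma. The only martingale result we cite is Ville's inequality.
- **The full guarantee.** Theorem 1 holds for every regularizer, weight range and reward scale, with the radius of [1] and probability $1-\delta$. It implies the rate claimed in [1] and the corrected form of (1).
- **The need for the corrections.** Explicit instances violate (1). With reward-dependent weights, regret can even be linear.

## 2 Related Works and Background

**Confidence ellipsoids.** The analysis in [1, 2] follows Abbasi-Yadkori, Pál and Szepesvári [3]. It builds a supermartingale for each direction, mixes these against a multivariate Gaussian, and then handles the regularization bias. The shortest route we know is the likelihood mixture of Flynn et al. [4] and Kirschner et al. [5]. It absorbs the bias but still requires a multivariate Gaussian calculation. Our supermartingale is the closed form of theirs, so the ellipsoid is not new. We verify the supermartingale property directly, in one dimension. Weighted ellipsoids appear in [6].

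**Elliptical potentials.** The analyses in [2, 3] pass from an ellipsoid to regret through a second argument, which [4] also follows. It clips the confidence widths using a reward bound, compares the clipped widths with a logarithm, and applies the matrix determinant lemma. Carpentier et al. [7] avoid clipping by assuming a large enough regularizer. Here the determinant is read off the same diagonal matrix as the error, and $\cos^2+\sin^2=1$ replaces the clipping.

**One-step arguments.** Our ingredients have precedents. Recursions for the squared error are used by Lai and Wei [8] and by Dani, Hayes and Kakade [9], who obtain a larger radius. Bounding leverages (our $\sin^2\phi_t$) by log-determinant increments also goes back to [8]. Updating least squares by plane rotations is classical [10]. Lemma 2 uses the standard Gaussian linearization of a square, as in [11], and a multivariate inequality of the same kind is [12, Lemma 1]. Our contribution is to combine these so that one computation yields both the exact radius and the regret bound.

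**Ville's inequality** [13] states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t: M_t\ge x)\le 1/x$ for all $x>0$.

## 3 LinUCT through One Angle per Round

### 3.1 Fixing the Model

Let $\mathcal A\subset\mathbb R^{nd}$ be the set of $n$-hot vectors, which have one entry equal to $1$ in each of $n$ blocks of length $d$ and zeros elsewhere. Fix $\lambda,S>0$, $0<\varepsilon\le\mu$, $\delta\in(0,1)$, and $\theta^*$ with $\|\theta^*\|_2\le S$. Let $a^*$ maximize $\langle\theta^*,a\rangle$ over $\mathcal A$. The largest gap is

$$\Delta=\max_{a\in\mathcal A}\langle\theta^*,a^*-a\rangle\le\sqrt{2n}\,S.$$

In round $t$, the action $A_t$ pays $X_t=\langle\theta^*,A_t\rangle+\eta_t$ and receives a weight $w_t\in[\varepsilon,\mu]$. The optimal action would have paid $X_t^*=\langle\theta^*,a^*\rangle+\eta_t^*$.

For a filtration $(\mathcal F_t)$, we assume that $A_t$ and $w_t$ are $\mathcal F_{t-1}$-measurable (predictable), that the noises are $\mathcal F_t$-measurable, and that for all $c\in\mathbb R$,

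$$
\mathbb E[e^{c\eta_t}\mid\mathcal F_{t-1}]\le e^{c^2/2},\qquad 
\mathbb E[e^{c(\eta_t^*-\eta_t)}\mid\mathcal F_{t-1}]\le e^{c^2}.\tag{2}
$$

These are the hypotheses used in [1, Appendix A.1]. Predictability is assumed in its Lemma 2, and the second bound in (2) is derived there from independence of the two noises.

Write $\|x\|_V^2=x^\top Vx$ and define

$$
V_t=\lambda I+\sum_{s\le t}w_sA_sA_s^\top,\qquad 
\hat\theta_t=V_t^{-1}\sum_{s\le t}w_sX_sA_s,\qquad 
L_t=\ln\frac{\det V_t}{\det(\lambda I)}.
$$

LinUCT, with the radius chosen in [1], plays

$$
A_t\in\arg\max_{a\in\mathcal A}\Big\{\langle\hat\theta_{t-1},a\rangle+\beta_{t-1}\|a\|_{V_{t-1}^{-1}}\Big\},\qquad
\beta_t=\sqrt{\mu\big(L_t+2\ln\tfrac1\delta\big)}+\sqrt\lambda\,S.\tag{3}
$$

We call the maximized quantity the *index* of $a$. With $r_t=\langle\theta^*,a^*-A_t\rangle$, the pseudo-regret and the realized regret are

$$
R_T=\sum_{t\le T}r_t,\qquad \hat R_T=\sum_{t\le T}(X_t^*-X_t)=R_T+\sum_{t\le T}(\eta^*_t-\eta_t).
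$$

### 3.2 Bounding the Regret

The radius (3) is slightly larger than necessary, which leaves part of the failure probability for the noise in $\hat R_T$. That part is

$$\delta'=\delta(1-e^{-\kappa}),\qquad\text{where }\ \kappa=S\sqrt{2\lambda\ln(1/\delta)/\mu}.$$

**Theorem 1 (Regret of LinUCT).** *For every $T\ge1$, with probability at least $1-\delta$,*

$$
R_T\le\sqrt{\Big(\frac{4\beta_T^2}{\varepsilon}+\Delta^2\Big)\,T L_T}
\qquad\text{and}\qquad
\hat R_T\le R_T+2\sqrt{T\ln\frac1{\delta'}}.\tag{4}
$$

*Moreover, $L_T\le nd\ln\frac{nd\lambda+\mu nT}{nd\lambda}$ always holds.*

**Proof sketch.** Set $\tan\phi_t=\sqrt{w_t}\,\|A_t\|_{V_{t-1}^{-1}}$. Round $t$ divides the determinant by $\cos^2\phi_t$ and replaces one coordinate $y$ of the whitened error by $y\cos\phi_t+\sqrt{w_t}\,\eta_t\sin\phi_t$.

(i) In conditional expectation, $\exp(\|\hat\theta_t-\theta^*\|_{V_t}^2/2\mu)$ grows by a factor of at most $1/\cos\phi_t$. This is the growth factor of $\sqrt{\det V_t}$, so Ville's inequality gives the ellipsoid.

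(ii) Optimism gives $r_t\le2\beta_T\tan\phi_t/\sqrt\varepsilon$, and hence $r_t^2\le(4\beta_T^2/\varepsilon+\Delta^2)\sin^2\phi_t$. The squared sines sum to at most $L_T$.

(iii) A Chernoff bound handles the noise, and the trace bounds $L_T$.

Appendix A gives the complete proof and derives the following corollaries.

**Corollary 2 (The rate in [1]).** *Fix $\lambda,S,\varepsilon$. If $T\ge\max\{2,\mu\}$ and $\delta=1/T$, then with probability at least $1-1/T$,*

$$\hat R_T=O\big(nd\sqrt{\mu T}\,\ln T\big).$$

**Corollary 3 (The corrected form of (1)).** *On the event (4), if*

$$
\mu\varepsilon\ge\tfrac34,\qquad \mu\beta_T^2\ge\Delta^2,\qquad \mu\beta_T^2L_T\ge42\ln(1/\delta'),\tag{5}
$$

*then*

$$
\hat R_T\le\sqrt{8\mu T\beta_T^2\ln\frac{\det V_T}{\det(\lambda I)}}\le\sqrt{8\mu ndT\beta_T^2\ln\frac{nd\lambda+\mu nT}{nd\lambda}}.\tag{6}
$$

*For $R_T$ in place of $\hat R_T$, the third condition is unnecessary.*

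The first condition covers unweighted regression and the weight range $[3/4,1]$ used in [1]. The second holds under the textbook conventions $\Delta\le1\le\beta_T$ when $\mu\ge1$. In every instance, the second and third hold for all large $T$, because $L_T\ge\ln(1+\varepsilon nT/\lambda)$.

**Remark.** Step (ii) is deterministic. For any nondecreasing radii and any weights in $[\varepsilon,\mu]$, it proves the bound on $R_T$ at all horizons, on the event that the ellipsoids contain $\theta^*$. The argument therefore also covers radii other than (3).

## 4 Counterexamples

These examples explain why (1) must be corrected, and play no part in the proof. In all of them $n=1$, so $V_t$ is diagonal. Let $N_i$ be the current number of plays of arm $i$.

**The radius must be squared.** Take $d=6k$, $T=6k^2$, $\lambda=\varepsilon=\mu=1$, $S=4$, $\theta^*=e_1$, no noise, and any $\delta\in[1/T,1)$. With current radius $\beta\ge4$, the index of arm $i$ is $\beta/\sqrt{1+N_i}$ plus an estimate in $[0,1)$.

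Since $1+\beta/\sqrt2<\beta$, the first $d$ rounds try each arm once. From then on $\beta^2\ge6k\ln2>4k$. Before each round $t\le T$, some arm has $N_i\le k-1$ and so has index at least $\beta/\sqrt k$. Once $N_1=4k$, the index of arm 1 is below $1+\beta/(2\sqrt k)\le\beta/\sqrt k$. Arm 1 is thus played at most $4k$ times, and

$$\hat R_T\ge6k^2-4k.$$

However, $L_T\le6k\ln(1+k)$ and $\beta_T=O(\sqrt{k\ln k})$, so the right side of (1) is $O(k^{7/4}\ln^{3/4}k)$. For large $k$, (1) fails with probability one.

**The weights must be predictable.** The main text of [1] lets $w_t$ depend on the current residual. Its Appendix B takes $w_t=1$ for a nonnegative residual and $w_t=3/4$ otherwise. Such asymmetric losses are known to estimate an expectile instead of the mean (see [14]), and this can make the regret linear.

Take $d=2$, $\lambda=S=\mu=1$ and $\delta=1/T$. Arm 1 pays independent fair signs $Z_1,Z_2,\ldots$, and arm 2 always pays $1/20$. The estimate for arm 1 stays in $(-1,1)$, so its weights are $w(1)=1$ and $w(-1)=3/4$. After $N$ plays, that estimate is at least $1/10$ exactly when

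$$W_N:=\sum_{j\le N}w(Z_j)\big(Z_j-\tfrac1{10}\big)\ge\tfrac1{10}.$$

This random walk has drift $3/80>0$, so its infimum is almost surely finite. By prefixing a long enough run of upward steps, we see that $W_N\ge1/10$ for all $N\ge1$ with some probability $p>0$ independent of $T$.

On this event, arm 1 always has index at least $1/10$. Arm 2 has index at most $1/20+\beta_T/\sqrt{1+N_2}$, so it is played at most $400\beta_T^2=O(\ln T)$ times. Hence $R_T\ge T/20-O(\ln T)$. Since $\hat R_T-R_T$ has mean zero and variance at most $T$, we get $\hat R_T\ge T/40$ with probability at least $p-o(1)$.

**Some side conditions are needed in (6).** Take $T=1$, $d=2$, $\theta^*=(S,0)$, $\lambda=S^{-2}$, $\varepsilon=\mu$ and a fixed $\delta<1/2$. Break the initial tie toward arm 2. Then $R_1=S$, while the middle expression in (6) is $B=\beta_1\sqrt{8\mu\ln(1+\mu S^2)}$.

- If $S=1$ and $\mu\to0$, then $B\to0$ while $R_1=1$.
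- If $\mu=1$ and $S\to\infty$, then $B=O(\ln S)$ while $R_1=S$.
- If $\mu=1$ and $S\to0$, then $B\to0$. With independent standard Gaussian noises, $\Pr(\hat R_1>B)\to1/2$.

A bound valid for all parameters must therefore account for the scale of the weights, the gap and the noise, as (4) does.

## 5 Conclusions

One angle per round describes the estimation error, the determinant and the regret of LinUCT. This reduces the analysis to a change of coordinates and a scalar integral. It recovers the rate of [1] and, after the necessary corrections, its explicit constant.

**Limitations:** Like the theorem in [1], our result concerns the bandit rule (3) at a single node. It does not cover the full tree search or the modified exploration bonus implemented in MALinZero. By Section 4, residual-dependent weights need further assumptions on the noise.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 1

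**Setup.** Define $Q_t$, $\phi_t\in[0,\pi/2)$ and $y_t$ by

$$
Q_t=\|\hat\theta_t-\theta^*\|_{V_t}^2,\qquad
\tan\phi_t=\sqrt{w_t}\,\|A_t\|_{V_{t-1}^{-1}},\qquad
y_t=\frac{\langle\hat\theta_{t-1}-\theta^*,A_t\rangle}{\|A_t\|_{V_{t-1}^{-1}}}.
$$

Then $Q_0\le\lambda S^2$, and $\phi_t$ and $y_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1 (One round).** *For every $t\ge1$,*

$$
L_t-L_{t-1}=-\ln\cos^2\phi_t,\qquad
Q_t-Q_{t-1}=\big(y_t\cos\phi_t+\sqrt{w_t}\,\eta_t\sin\phi_t\big)^2-y_t^2 .
$$

*Proof.* Put $Y_t=V_t(\hat\theta_t-\theta^*)$, so that $Y_t=Y_{t-1}+w_t\eta_tA_t$. Let $P$ be $V_{t-1}^{-1/2}$ followed by an orthogonal map chosen so that $\sqrt{w_t}\,PA_t=(\tan\phi_t)e_1$. Then

$$
PV_{t-1}P^\top=I,\qquad PV_tP^\top=\operatorname{diag}(1/\cos^{2}\phi_t,1,\dots,1),\qquad PY_t=PY_{t-1}+(\sqrt{w_t}\,\eta_t\tan\phi_t)\,e_1 .
$$

Taking determinants gives the first identity. For the second, use $Q_s=(PY_s)^\top(PV_sP^\top)^{-1}(PY_s)$ for $s=t-1,t$. The first coordinate of $PY_{t-1}$ is $\langle PY_{t-1},PA_t\rangle/\|PA_t\|_2=y_t$. Its contribution changes from $y_t^2$ to $(y_t+\sqrt{w_t}\,\eta_t\tan\phi_t)^2\cos^2\phi_t$, and the other contributions do not change. ∎

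**Lemma 2 (One integral).** *If $\mathbb Ee^{c\xi}\le e^{c^2/2}$ for all $c\in\mathbb R$, then for $y\in\mathbb R$ and $\phi\in[0,\pi/2)$,*

$$\mathbb E\,e^{(y\cos\phi+\xi\sin\phi)^2/2}\le\frac{e^{y^2/2}}{\cos\phi}.$$

*Proof.* By the identity $e^{x^2/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{gx-g^2/2}\,dg$ and Tonelli's theorem, the left side is at most

$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{gy\cos\phi+(g^2\sin^2\phi)/2-g^2/2}\,dg=\frac1{\sqrt{2\pi}}\int_{\mathbb R} e^{(g\cos\phi)y-(g\cos\phi)^2/2}\,dg=\frac{e^{y^2/2}}{\cos\phi}.\qquad∎
$$

*Proof of Theorem 1.*

**(i) Confidence.** Let $M_t=\exp\big(\frac{Q_t-Q_0}{2\mu}-\frac{L_t}2\big)$, so that $M_0=1$. With $y=y_t/\sqrt\mu$ and $\xi=\sqrt{w_t/\mu}\,\eta_t$, Lemma 1 gives

$$M_t/M_{t-1}=\cos\phi_t\; e^{-y^2/2}\,e^{(y\cos\phi_t+\xi\sin\phi_t)^2/2}.$$

Since $w_t$ is predictable and at most $\mu$, Lemma 2 applies conditionally on $\mathcal F_{t-1}$ and shows that $M_t$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta e^{-\kappa}$ we have $M_t<e^\kappa/\delta$ for all $t$. On this event,

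$$
Q_t\le\lambda S^2+\mu\big(L_t+2\ln\tfrac1\delta\big)+2\mu\kappa\le\beta_t^2\qquad\text{for all }t\ge0.\tag{7}
$$

The last inequality holds because the cross term in $\beta_t^2$ is at least $2\mu\kappa$.

**(ii) Regret.** Assume (7). By Cauchy–Schwarz, $|\langle\hat\theta_{t-1}-\theta^*,a\rangle|\le\beta_{t-1}\|a\|_{V_{t-1}^{-1}}$ for every $a$. Thus $\langle\theta^*,a^*\rangle$ is at most the index of $a^*$. That is at most the index of $A_t$, which is at most $\langle\theta^*,A_t\rangle+2\beta_{t-1}\|A_t\|_{V_{t-1}^{-1}}$.

As $\beta_t$ is nondecreasing and $w_t\ge\varepsilon$, we get $0\le r_t\le2\beta_T\tan\phi_t/\sqrt\varepsilon$ for $t\le T$. Also $r_t\le\Delta$. Therefore

$$
r_t^2=r_t^2\cos^2\phi_t+r_t^2\sin^2\phi_t
\le\Big(\frac{4\beta_T^2}{\varepsilon}+\Delta^2\Big)\sin^2\phi_t
\le\Big(\frac{4\beta_T^2}{\varepsilon}+\Delta^2\Big)(L_t-L_{t-1}),
$$

where the last step is $1-x\le-\ln x$ at $x=\cos^2\phi_t$. Summing over $t$ and using $R_T^2\le T\sum_t r_t^2$ proves the first bound in (4).

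**(iii) Noise and determinant.** By (2) and Markov's inequality, for $u>0$,

$$\Pr(\hat R_T-R_T>u)\le\inf_{c>0}e^{c^2T-cu}=e^{-u^2/(4T)}.$$

So the second bound in (4) fails with probability at most $\delta'$. The total failure probability is at most $\delta e^{-\kappa}+\delta'=\delta$.

Finally, $\operatorname{tr}V_T\le nd\lambda+\mu nT$, and the AM–GM inequality for the eigenvalues of $V_T$ gives the bound on $L_T$. ∎

### A.2 Proof of Corollaries 2 and 3

For Corollary 2, implied constants depend only on $\lambda,S,\varepsilon$. Since $\varepsilon\le\mu\le T$,

$$L_T=O(nd\ln T),\qquad \beta_T^2=O(\mu nd\ln T),\qquad \Delta^2\le2nS^2=O(\mu nd).$$

Also $1/\delta'\le T(1+1/\kappa)$ and $1/\kappa=O(\sqrt T)$, so $\ln(1/\delta')=O(\ln T)$. Substituting into (4) gives the rate.

For Corollary 3, the first two conditions in (5) give $4\beta_T^2/\varepsilon+\Delta^2\le\frac{19}3\mu\beta_T^2$, which settles the claim for $R_T$. The third gives $4\ln(1/\delta')\le\frac2{21}\mu\beta_T^2L_T$. Hence

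$$\hat R_T\le\Big(\sqrt{19/3}+\sqrt{2/21}\Big)\sqrt{\mu T\beta_T^2L_T}\le\sqrt{8\mu T\beta_T^2L_T},$$

and the bound on $L_T$ gives the second inequality in (6). ∎
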